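# Limits of Conic Relaxations for Maximizing Determinants under Partition Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $r$ finite sets of vectors in $\mathbb R^r$, we consider the problem of choosing one vector from each set so that the squared determinant is as large as possible. Nikolov and Singh estimate the optimum within a factor $e^r$ by a max–min convex program that sees a fractional solution only through the second moments of each set. We ask whether a *conic program*, built from semidefinite, exponential and power cones, can take its place. For $r\ge3$ it cannot: every conic program in the second moments, whatever its size, has an unbounded integrality gap. Our main result lets the program read the averages of arbitrary piecewise analytic statistics of the vectors. A bounded gap then requires $2^{r-o(r)}$ statistics per set, and $4^r$ suffice. For general partition matroids, we show that second moments suffice exactly when there is one part or the rank is two.

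The proofs rest on a fixed point lemma for groups of triangular matrices. It turns the dual solutions of an arbitrary conic program into sums of squares of explicit functions, which we rule out by comparing growth rates.

## 1 Introduction

An instance of the maximum determinant problem under partition constraints consists of vectors $v_e\in\mathbb R^d$, indexed by a finite set $U$ with parts $P_1,\dots,P_k$, and positive integers $b_1,\dots,b_k$ with sum $r\le d$. We call $(d;b_1,\dots,b_k)$ its *type*. A *basis* is a set $B$ with $|B\cap P_i|=b_i$ for all $i$. Its *value* is the Gram determinant of its vectors, and $\mathrm{OPT}$ is the largest value of a basis. A *fractional solution* is a point $x\in[0,1]^U$ with $\sum_{e\in P_i}x_e=b_i$ for all $i$.

Nikolov and Singh [NS16] introduced the standard relaxation of this problem. Let $\mathrm{sym}_r$ be the $r$-th elementary symmetric function of the eigenvalues, and put

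$$A_i(x)=\sum_{e\in P_i}x_ev_ev_e^T,\qquad \Phi(A_1,\dots,A_k)=\inf\Big\{\mathrm{sym}_r\Big(\sum_iy_iA_i\Big):\ y>0,\ \prod_iy_i^{b_i}=1\Big\}.$$

They showed that $\log\Phi$ is concave, that it can be maximized in polynomial time, and that

$$\mathrm{OPT}\ \le\ \max_x\Phi(A(x))\ \le\ \frac{r^r}{r!}\,\mathrm{OPT}.\tag{1}$$

With one part the infimum disappears, and the relaxation is a semidefinite program. With several parts, they observed that the natural relaxation without the infimum has an unbounded gap.

The usual way to remove an inner minimization is to dualize it. This works here when the $A_i$ are diagonal, and it gives an entropy maximization problem, which is a program over exponential cones. Thus one special case is a semidefinite program and another is an exponential cone program. Is the general case a combination of the two? If not, is there some other program of this kind, perhaps much larger and with a much worse ratio, that has a bounded gap?

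### 1.1 Our Results and Techniques

Fix a type. A *relaxation with $M$ statistics* consists of maps $\psi_1,\dots,\psi_k:\mathbb R^d\to\mathbb R^M$ and a convex set $K\subseteq(\mathbb R^M)^k$. It *accepts* a fractional solution $x$ of an instance if

$$\Big(\sum_{e\in P_i}x_e\psi_i(v_e)\Big)_{i\le k}\in K.$$

We require that it accept the indicator vector of every basis of value at least $1$. It has *bounded gap* if there is an $\varepsilon>0$ such that every instance with an accepted fractional solution has $\mathrm{OPT}\ge\varepsilon$. By (1), the second moments $\psi_i(v)=vv^T$ and the set $K=\{\Phi\ge1\}$ give a relaxation with bounded gap. Any relaxation with an objective function is put in this form by fixing a threshold for the objective.

The set $K$, and the relaxation, are called *conic* if

$$K=\{a:\ \exists z,\ \Lambda(a,z)\in \mathbb S^N_+\times\mathcal C_1\times\dots\times\mathcal C_m\},$$

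where $\Lambda$ is affine, $\mathbb S^N_+$ is the positive semidefinite (PSD) cone, and each $\mathcal C_j\subset\mathbb R^3$ is an exponential or power cone. They are called *semidefinite* if $m=0$. We put no bound on $N$, $m$ or the number of auxiliary variables. The statistics are *piecewise analytic* if they are real analytic on a dense open subset of $\mathbb R^d$. Moments, norms, logarithms of lengths and indicators of polyhedra all qualify.

**Theorem 1.1** *Let $d=r\ge3$ and $b_1=\dots=b_r=1$.*

*(a) Every conic relaxation with bounded gap and piecewise analytic statistics has $M\ge\binom r{\lfloor r/2\rfloor}-1$.*

*(b) No conic relaxation whose statistics are polynomials of degree less than $r$ has bounded gap.*

*(c) The monomials of degree $2\lceil r/2\rceil$, of which there are at most $4^r$, admit a semidefinite relaxation with bounded gap.*

So a convex program achieves the ratio $e^r$ with $\binom{r+1}2$ statistics, while a conic program needs $2^{\Theta(r)}$ statistics to achieve any ratio. For even $r$ the degree in (b) is sharp. For second moments we settle every type.

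**Theorem 1.2** *A type admits a conic relaxation with bounded gap and statistics $\psi_i(v)=vv^T$ if and only if $k=1$ or $r=2$. In these cases $\{\Phi\ge1\}$ is itself semidefinite.*

The smallest type that fails is $(3;1,2)$. For it, the theorem says that no conic set lies between the convex semialgebraic set

$$\{(A_1,A_2)\in\mathbb S^3_+\times\mathbb S^3_+:\ \det(tA_1+A_2)\ge t\ \text{ for all }t>0\}$$

and any positive multiple of it. For the type $(3;1,1,1)$, the function $\Phi$ is Gurvits's capacity [Gur08]. Hence no function with a conic hypograph approximates the cube root of the capacity, or of the mixed discriminant, of three $3\times3$ PSD matrices within any constant factor.

These statements are unconditional. As is usual for extended formulations, $K$ depends only on the type, and the instance enters through the averages. Our bad instances use numbers of very different magnitudes. We make no claim about programs that grow with the bit length of the input, or whose constraint matrices are computed from the instance.

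**Techniques.** The determinant is unchanged by $V\mapsto TVD$ when $D$ is diagonal and $\det T\det D=1$. A relaxation with bounded gap must therefore prove a whole orbit of inequalities. By duality, it proves all of them from one finite-dimensional supply of functions. This supply need not have any symmetry. However, if we push it to infinity along a one-parameter subgroup, the limit still proves every inequality, has no larger dimension, and is invariant under that subgroup. Triangular groups are solvable, so we can repeat this without losing the invariance already gained. At the end, all our functions are polynomials in the entries, their real powers and their logarithms.

For Theorem 1.2 we rule out such a proof on a five-parameter family of $3\times3$ matrices. For Theorem 1.1(b) we exhibit $n\times n$ matrices on which such a proof, for an inequality of degree less than $n$, cannot use the equation $\det=1$ at all. For Theorem 1.1(a) we zoom in on a generic subspace of half the dimension. A small space of statistics cannot vanish to high order along such a subspace, so in the limit the statistics become polynomials of low degree.

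### 1.2 More Related Work

The ratio $r^r/r!$ for one part is due to Nikolov [Nik15]. The max–min approach of [NS16] was extended to other matroids in [AG17, SV17, AGV18, MNST20]. Bansal and Xu [BX26] and Sun and Vondrák [SV26] recently rounded the program (1) with loss $e^{O(r)}$, and Bansal, Li, Singh and Xu [BLSX26] obtained such a guarantee for all matroids. The only earlier negative result we know for conic relaxations of this problem is the unbounded gap of the natural relaxation.

Scheiderer [Sch18] found the first convex semialgebraic sets with no semidefinite representation. Later examples include separable states [Faw21], copositive matrices [BKT22] and some hyperbolicity cones [Ope26]. These results concern exact representations over the PSD cone. Saunderson [Sau20] proved obstructions for products of three-dimensional cones alone. Ours allow both kinds of cone together and hold for every approximation factor. The bounds of [LRS15, KL26] are of a different nature: they limit the size of semidefinite relaxations of finite problems, for which some exact formulation always exists.

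We use several known ideas. Lemma 2.2 is the factorization theorem of [Yan91, GPT13], in a form close to that of [Sch18]. Scheiderer also passes to polynomials by Taylor expansion at a generic point. Bodirsky, Kummer and Thom [BKT22] reach sums of squares with fractional exponents by a model-theoretic argument, and their work is the closest to Section 2.2. Fawzi, Saunderson and Parrilo [FSP15] derive invariant spaces of functions from lifts that are assumed to be symmetric, whereas we assume no symmetry. Lemma 2.4 is modeled on Borel's fixed point theorem [Bor56], which plays a similar role for border rank [BB21]. The differentiation in Lemma 3.5 is borrowed from [EKL95].

## 2 A Simple Case: Second Moments

In this section we prove the lower bound in Theorem 1.2 and develop the tools for Section 3. The upper bounds in both theorems are proved in Appendix A.

### 2.1 Certificates

*Definable* means definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [DM94]. This class is closed under first-order definitions. It contains the semialgebraic sets, the exponential function, and the restriction to a closed ball of any function analytic near that ball. We use four standard facts [Dri98].

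- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A bounded definable function of $t$ has a limit as $t\to\infty$.
- A definable map on a nonempty open set is continuous somewhere.
- From a definable family of nonempty sets one can choose points definably.

**Definition 2.1** *A* system *on a definable set $X$ is a tuple $\mathcal W=(W_0,W_1,\dots,W_m)$ of finite-dimensional spaces of definable functions on $X$, with $\dim W_j\le3$ for $j\ge1$. It* certifies *a function $f$ on $X'\subseteq X$ if*

$$f=\sum_lu_l^2+\sum_{j\ge1}w_j\quad\text{on }X',$$

*where $u_l\in W_0$, $w_j\in W_j$, and $w_j\ge0$ on $X'$. By default $X'=X$.*

By factoring a Gram matrix, we may always use at most $\dim W_0$ squares. The next lemma is proved in Appendix B.

**Lemma 2.2** *Every conic set $K$ carries a system that certifies $\lambda$ on $K\cap H$ whenever $H$ is an affine subspace and $\lambda$ is an affine function that is nonnegative on $K\cap H$.*

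Consider systems $\mathcal W_t$, $t>0$, whose spaces $W_{j,t}$ are spanned by finitely many functions definable jointly in $t$ and $x$. The $j$-th space of $\lim\mathcal W_t$ consists of the pointwise limits, as $t\to\infty$, of definable families $u_t$ with $u_t\in W_{j,t}$ for all large $t$.

**Lemma 2.3** *The tuple $\lim\mathcal W_t$ is a system. Let $f_t$ and $X_t$ be definable families such that $f_t\to f$ pointwise and each $x\in X$ lies in $X_t$ for all large $t$. If $\mathcal W_t$ certifies $f_t$ on $X_t$ for all large $t$, then $\lim\mathcal W_t$ certifies $f$.*

**Proof:** Limits of definable families are definable. If finitely many limits are linearly independent, then they are independent on a finite set of points, and so are the approximating functions for large $t$. Hence the dimension bounds pass to the limit.

For the second claim, choose the coefficients of a certificate of $f_t$ definably in $t$. At a fixed $x$ and for large $t$, its terms are nonnegative and sum to $f_t(x)$. So all the $u_{l,t}(x)$ and $w_{j,t}(x)$ are bounded, and they converge. The limits certify $f$. $\square$

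### 2.2 Invariant Systems

We use groups of pairs $g=(T,D)$ of $n\times n$ matrices, acting by $V\mapsto TVD$. Here $T$ is lower triangular, $D$ is diagonal, both have positive diagonal entries, and $\det T\det D=1$. The letter $G$ denotes one of the following two groups.

- In Section 2.3, $n=3$ and $D$ has the form $\mathrm{diag}(s,1,1)$.
- In Section 3, $D$ is unrestricted and the off-diagonal entries of $T$ lie in its last row.

The elements $(I+tE_{nj},I)$ with $j<n$, where $E_{nj}$ is a matrix unit, generate an abelian normal subgroup. We call its elements *last-row operations*.

We list one-parameter subgroups $\gamma$ that generate $G$. First come the subgroups $I+tE_{nj}$. Next comes $I+tE_{21}$, in the first group only. Last come finitely many diagonal subgroups whose entries are integer powers of $t>0$. Each subgroup in the list normalizes the group generated by its predecessors.

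Let $G$ act definably on $X$. We write $\mathcal W\circ g$ for the system obtained by composing all functions with $g$. A system is *invariant* if $\mathcal W\circ g=\mathcal W$ for all $g\in G$.

**Lemma 2.4** *Let $\mathfrak S$ be a nonempty class of systems on $X$. Suppose that $\lim\mathcal W\circ\gamma(t)\in\mathfrak S$ for every $\mathcal W\in\mathfrak S$ and every $\gamma$ in the list. Then $\mathfrak S$ contains an invariant system.*

**Proof:** Suppose that $\mathcal W\in\mathfrak S$ is invariant under the group $G'$ generated by the predecessors of $\gamma$. Since $\gamma(t)$ normalizes $G'$, each $\mathcal W\circ\gamma(t)$ is $G'$-invariant, and so is the limit.

Now let $u=\lim u_t$ with $u_t\in W_j\circ\gamma(t)$, and fix $c$. Then $u_t\circ\gamma(c)\in W_j\circ\gamma(t')$, where $t'=t+c$ or $t'=ct$ according to the kind of subgroup. Using $t'$ as the parameter, we see that $u\circ\gamma(c)$ lies in the limit as well. So the limit is invariant under both $G'$ and $\gamma$. The lemma follows by induction along the list. $\square$

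A *generalized polynomial* is a polynomial in some real variables and in the real powers and logarithms of some positive variables. Comparing dominant terms gives two facts, in which the remaining variables are held fixed at arbitrary values.

**(F1)** A generalized polynomial that is bounded in one of its variables does not depend on that variable.

**(F2)** A generalized polynomial that is bounded as a positive variable tends to $0$ has a limit, which is again a generalized polynomial.

**Lemma 2.5** *Let an invariant system certify $f$, and let $x_0\in X$. On the orbit of $x_0$ we can write*

$$f=|u|^2+\rho,$$

*where $u$ is vector-valued and $\rho\ge0$ is unchanged by last-row operations. Moreover, $u(gx_0)$ and $\rho(gx_0)$ are generalized polynomials in the entries of $g$, with the diagonal entries as the positive variables.*

**Proof:** Each space $W$ of the system is a representation of $G$. Its matrix entries are definable, since coordinates on $W$ can be read from finitely many evaluations. A homomorphism that is continuous somewhere is continuous, and hence smooth.

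The group $G$ is connected and solvable, and its elementary matrices are commutators. By Lie's theorem they act unipotently, and therefore polynomially in $t$. A diagonal subgroup acts as $\exp(S\log t)$ for some matrix $S$. The eigenvalues of $S$ are real, since otherwise some function $t^a\cos(b\log t)$ with $b\ne0$ would be definable. Hence $w(gx_0)$ is a generalized polynomial for every $w\in W$.

It remains to write each nonnegative term $w_j$ as the square of a generalized polynomial plus a nonnegative function that is unchanged by last-row operations. This uses $\dim W_j\le3$ and is done in Appendix B. $\square$

### 2.3 Lower Bound

Let $X=SL_3(\mathbb R)$, and let $\|V\|$ be the Frobenius norm.

**Lemma 2.6** *Let $k\ge2$ and $r\ge3$. If a conic relaxation in the second moments has bounded gap, then an invariant system on $X$ certifies $\|V\|^2-\eta$ for some $\eta>0$.*

**Proof:** We may intersect $K$ with the set of PSD tuples. Let $H$ be the space of tuples supported on the first $r$ coordinates. For $\hat T\in GL_r(\mathbb R)$ and $y>0$ with $(\det\hat T)^2\prod_i y_i^{b_i}=1$, put

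$$\lambda(A)=\sum_iy_i\,\mathrm{tr}(\hat TA_i\hat T^T).$$

Given $A\in K\cap H$, write $A_i=\sum_{j=1}^ra_{ij}a_{ij}^T$. Let $P_i$ consist of the vectors $\sqrt{r/b_i}\,a_{ij}$, each with weight $b_i/r$. This fractional solution is accepted. Every vector $v$ of $P_i$ has $y_i|\hat Tv|^2\le r\lambda(A)$, so Hadamard's inequality gives $\varepsilon\le\mathrm{OPT}\le(r\lambda(A))^r$. Thus the system of Lemma 2.2 certifies every $\lambda-\eta_0$ on $K\cap H$, where $\eta_0=\varepsilon^{1/r}/r$.

Let $b_1$ be the smallest bound, so that $r-b_1\ge2$. For $V\in X$, distribute the columns of $V\oplus I_{r-3}$ among the parts, $b_i$ to part $i$, so that the first column goes to part $1$ and the next two do not. This basis has value $1$, so its tuple $A(V)$ lies in $K\cap H$.

Given $(T,\mathrm{diag}(s,1,1))\in G$, take $y=(s^2,1,\dots,1)$ and

$$\hat T=\theta^{-(r-3)/3}\,T\oplus\theta D'.$$

Here $D'$ is diagonal, with entry $1/s$ for the remaining columns of part $1$ and entry $1$ for the others. The constant $\theta>0$ is fixed so that $(r-3)\theta^2<\eta_0$. Then $(\det\hat T)^2\prod_i y_i^{b_i}=1$ and

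$$\lambda(A(V))-\eta_0=\theta^{-2(r-3)/3}\big(\|TVD\|^2-\eta\big)$$

for an $\eta>0$ that does not depend on $T$, $s$ or $V$.

Let $f=\|V\|^2-\eta$. Pulling back by $V\mapsto A(V)$, we obtain a system that certifies $f\circ g$ for every $g\in G$. This property is preserved by composition with $\gamma(t)$, and by Lemma 2.3 it is preserved in the limit. Now apply Lemma 2.4. $\square$

**Lemma 2.7** *If an invariant system on $X$ certifies $\|V\|^2-\eta$, then $\eta\le0$.*

**Proof:** Suppose that $\eta>0$, and fix $\delta>0$. For $p,q,s>0$ and $\alpha,\beta\in\mathbb R$, let

$$V=\begin{pmatrix}ps&p&0\\ qs\alpha&q(1+\alpha)&q\delta\\ \frac{\beta}{\delta pq}&0&\frac{1-\beta}{pqs}\end{pmatrix}=\mathrm{diag}\big(p,q,\tfrac1{pqs}\big)\begin{pmatrix}1&0&0\\ \alpha&1&0\\ \frac\beta\delta&-\frac\beta\delta&1\end{pmatrix}\begin{pmatrix}1&1&0\\0&1&\delta\\0&0&1\end{pmatrix}\mathrm{diag}(s,1,1).$$

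These matrices lie in one orbit, and changing $\beta$ is a last-row operation. By Lemma 2.5 there are generalized polynomials $u$ and $\rho\ge0$ in the five variables, with $\rho$ independent of $\beta$, such that

$$|u|^2+\rho=R+Q/p^2-\eta,\tag2$$

where

$$R=p^2(s^2+1)+q^2\big(s^2\alpha^2+(1+\alpha)^2+\delta^2\big),\qquad Q=\frac1{q^2}\Big(\frac{\beta^2}{\delta^2}+\frac{(1-\beta)^2}{s^2}\Big).$$

The right side of (2) is quadratic in $(\alpha,\beta)$, so $u$ is affine in $(\alpha,\beta)$.

We first remove the term $Q/p^2$. By (F2) the limit $a=\lim_{p\to0}pu$ exists, and $|a|^2\le Q$. By (F1), $a$ does not depend on $\alpha$. The coefficient of $\beta^2$ in (2) shows that $p\,\partial_\beta u$ is bounded in $p$, so it equals $\partial_\beta a$. Hence $w=u-a/p$ does not depend on $\beta$.

The function $Q-|a|^2=\lim_{p\to0}p^2\rho$ does not depend on $\beta$ either. It therefore lies between $0$ and $\min_\beta Q=q^{-2}/(\delta^2+s^2)$. By (F1) it does not depend on $s$, and letting $s\to\infty$ shows that it is zero. Now (2) becomes

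$$|w|^2+\rho+2J=R-\eta,\qquad\text{where } J=\langle w,a\rangle/p.\tag3$$

Next we bound $J$. It is affine in $\alpha$, and by (3) it does not depend on $\beta$. Setting $\beta=0$ and $\beta=1$ gives

$$|J|\le\frac{|w|}{pqs}\qquad\text{and}\qquad|J|\le\frac{|w|}{\delta pq}.\tag4$$

For fixed $p,q,\alpha$, equation (2) at $\beta=1$ gives $|w|=O(1+s)$. By (4), $J$ is bounded in $s$, so it does not depend on $s$. Then (3) gives $\limsup_{s\to\infty}|w|/s\le\sqrt{p^2+q^2\alpha^2}$, and (4) gives

$$|J|\le\frac{\sqrt{p^2+q^2\alpha^2}}{pq}.$$

Writing $J=J_0+\alpha J_1$, we get $|J_0|\le1/q$ and $|pJ_1|\le1$. By (F1), $pJ_1$ is a constant $\kappa$. If $\kappa\ne0$, then at $\alpha=\kappa$ we have $J\to+\infty$ as $p\to0$, which contradicts (3). Hence $|J|\le1/q$.

By (3), $\eta\le R+2/q$ everywhere. Take $\alpha=-1$ and $q=\delta^{-2/3}$, and let $p,s\to0$. This gives $\eta\le3\delta^{2/3}$, which is false for small $\delta$. $\square$

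Lemmas 2.6 and 2.7 prove the lower bound in Theorem 1.2.

## 3 General Statistics

From now on $d=r$ and all $b_i=1$, and $G$ is the second group of Section 2.2. With general statistics we no longer know which inequalities a relaxation proves. We therefore need an obstruction that applies to all inequalities of low degree at once.

### 3.1 Path Matrices

Let $n\ge2$. An $n\times n$ *path matrix* $C$ has entries $y_j$ and $-y'_j$ in positions $(j,j)$ and $(j,j+1)$ for each $j<n$, where $y_j,y_j'>0$. Its last row $(z_1,\dots,z_n)$ is arbitrary, and its other entries are zero. Expansion along the last row gives its determinant

$$\Delta=\sum_{i=1}^n\mu_iz_i,\qquad\mu_i=\prod_{j<i}y_j\prod_{j\ge i}y'_j.$$

Let $Y$ be the set of path matrices, and let $X=\{C\in Y:\Delta=1\}$. The column $c_i$ of $C$ ranges over an open cone in a coordinate subspace $S_i\subseteq\mathbb R^n$. The group $G$ preserves $X$, and it acts on $S_i$ by $c\mapsto D_{ii}Tc$.

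**Lemma 3.1** *Let $f$ be a polynomial of degree less than $n$ in the entries of $C$. If an invariant system on $X$ certifies $f$, then $f\ge0$ on all of $Y$.*

**Proof:** Let $\mathcal R$ be the ring of generalized polynomials in the positive variables $y,y'$ and the real variables $z$. It is an integral domain. We grade it by total degree, giving logarithms degree zero, so degrees are real numbers.

Let $C_0$ be the path matrix with all $y_j=y_j'=1$ and $z=(0,\dots,0,1)$. Every $C\in X$ equals $TC_0D$, where the diagonal entries of $T$ and $D$ are Laurent monomials in $y,y'$, and $T_{nj}=\sum_{i\le j}z_i/D_{ii}$ for $j<n$. So Lemma 2.5 gives $f=|u|^2+\rho$ on $X$, with $\rho$ and the coordinates of $u$ in $\mathcal R$. Last-row operations act transitively on the points of $X$ with given $y,y'$. Hence we may take $\rho$ free of $z$, and then $\rho\ge0$ on $Y$. We will choose $u$ so that the identity holds on $Y$.

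Call $F\in\mathcal R$ *reduced* if no two of its degrees differ by a nonzero integer multiple of $n$. Let $\Delta'$ be the sum of a nonempty set of terms of $\Delta$. Each $\mu_i$ is a unit, so an element that vanishes on a level set $\{\Delta'=c\}$ is divisible by $\Delta'-c$. A nonzero product $(\Delta'-1)F'$ is never reduced. Indeed, if $j_0$ and $j_1$ are the lowest and highest degrees of $F'$ in some class modulo $n$, then the product has the degrees $j_0$ and $j_1+n$. Therefore

$$\text{a reduced element that vanishes on }\{\Delta'=1\}\text{ is zero.}\tag5$$

Multiplying or dividing a homogeneous component by $\Delta$ does not change its values on $X$. So we may assume that each coordinate of $u$ is reduced and has no nonzero homogeneous component divisible by $\Delta$.

Let $F\ne0$ be a coordinate of $u$, or $\rho$. On $X$ we have $|F|=O((1+\|C\|)^\nu)$, with $\nu=(n-1)/2$ in the first case and $\nu=n-1$ in the second. We claim that all degrees of $F$ lie in $[0,\nu]$.

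For the upper bound, let $F_j$ be the component of highest degree $j$. It is not divisible by $\Delta$, so $F_j(C)\ne0$ for some $C\in Y$ with $\Delta(C)=0$. Obtain $C_t$ from $C$ by adding $t^{-n}/\mu_1$ to $z_1$. Then $tC_t\in X$, and

$$t^{-j}F(tC_t)=\pi(\log t)+o(1)\qquad(t\to\infty)$$

for a polynomial $\pi$ with $\pi(0)=F_j(C)\ne0$. Hence $j\le\nu$.

For the lower bound, suppose that some positive variable $\tau$ occurs in $F$ with a negative exponent. Let $\tau^a(\log\tau)^b$ be the fastest growing term as $\tau\to0$, and let $F'\neq0$ be its coefficient. The variable $\tau$ is missing from $\mu_1$ or from $\mu_n$, so $\Delta'=\Delta|_{\tau=0}$ is nonzero.

Consider a point with $\tau=0$ and $\Delta'=1$ at which the other positive variables are positive. By adjusting one $z_i$, we can approach it from within $X$. Along the way $F=\tau^a(\log\tau)^b(F'+o(1))$ stays bounded. So $F'$ vanishes on $\{\Delta'=1\}$. But $F'$ is reduced or free of $z$, so $F'=0$, a contradiction. Thus all exponents in $F$ are nonnegative, and the claim follows.

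All degrees of $f-|u|^2-\rho$ now lie in $[0,n-1]$. This element is reduced and vanishes on $X$, so it is zero by (5). $\square$

### 3.2 Polynomial Statistics

For use in Section 3.3, we allow coefficients that depend on a parameter. Let $\Omega$ be a definable set, and let $\Theta$ be a finite-dimensional space of definable functions on it. Let $\mathcal P$ be the space of tuples $F=(F_1,\dots,F_n)$ in which $F_i(\xi,c)$ is a polynomial of degree less than $n$ in $c\in S_i$, with coefficients in $\Theta$. Define

$$\hat F=\sum_iF_i(\xi_i,c_i)\ \text{ on }\Omega^n\times X,\qquad B_i(g)=\{c\in S_i:|D_{ii}Tc|\le\delta\},$$

where $\delta>0$ is fixed and $G$ acts trivially on $\Omega$. By Hadamard's inequality, a matrix with columns $c_i\in B_i(g)$ has squared determinant at most $\delta^{2n}$.

**Definition 3.2** *A system on $\Omega^n\times X$ is* refuting *if for every $g\in G$ there is a nonzero $F\in\mathcal P$ such that the system certifies $\hat F$, and $F_i\le0$ on $\Omega\times B_i(g)$ for all $i$.*

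**Lemma 3.3** *There is no refuting system.*

**Proof:** Let $\mathcal W$ be refuting. Since $\mathcal P$ is invariant, each $\mathcal W\circ\gamma(t)$ is refuting. Fix $g$, and choose a witness $F_t\in\mathcal P$ of norm one, definably in $t$. Its limit has norm one and satisfies the sign conditions. By Lemma 2.3 it is a witness for $\lim\mathcal W\circ\gamma(t)$. So Lemma 2.4 gives an invariant refuting system.

Take its witness $F$ for the identity of $G$, and fix $\xi\in\Omega^n$ such that some $F_i(\xi_i,\cdot)$ is a nonzero polynomial. By Lemma 3.1, $\sum_iF_i(\xi_i,c_i)\ge0$ on $Y$. If all $|c_i|<\delta$, then every term is at most zero, and so every term is zero. Thus each $F_i(\xi_i,\cdot)$ vanishes on an open subset of $S_i$, and hence identically. This is a contradiction. $\square$

Now fix a conic relaxation whose gap is bounded with constant $\varepsilon$. Let $\mathcal W_K$ be its system from Lemma 2.2, and let $\Psi_i$ be the span of $1$ and the coordinates of $\psi_i$. A *transversal* of $r$ sets is a choice of one vector from each.

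**Lemma 3.4** *Let $Z_1,\dots,Z_r\subseteq\mathbb R^r$ have a transversal of value $1$. Let $P_i\subseteq Z_i$ be nonempty sets all of whose transversals have value less than $\varepsilon$. Then there are $\varphi_i\in\Psi_i$ with the following properties.*

1. *Some $\varphi_i$ is nonconstant on $Z_i$.*
2. *Each $\varphi_i$ is at most zero on $P_i$, and $\varphi_i=0$ on $Z_i$ whenever $i\ge2$ and $Z_i$ is a single point.*
3. *The pullback of $\mathcal W_K$ by $(\psi_1,\dots,\psi_r)$ certifies $\sum_i\varphi_i(v_i)$ on the transversals of $Z_1,\dots,Z_r$ of value $1$.*

**Proof:** Let $H$ be the product of the affine hulls of the sets $\psi_i(Z_i)$. Then $K\cap H$ is nonempty. It is disjoint from $\prod_i\mathrm{conv}\,\psi_i(P_i)$, because a common point would come from an accepted solution of a finite instance with $\mathrm{OPT}<\varepsilon$.

Hence some nonconstant affine function $\sum_i\lambda_i$ on $H$ is nonnegative on the first set and nonpositive on the second. Shift constants among the $\lambda_i$ so that $\sup\lambda_i(\psi_i(P_i))=0$ for all $i\ge2$. The supremum for $i=1$ is then at most zero. Take $\varphi_i=\lambda_i\circ\psi_i$ and apply Lemma 2.2. $\square$

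Suppose that the statistics are polynomials of degree less than $r$. Take $n=r$, let $\Omega$ be a point, and choose $\delta^{2n}<\varepsilon$. Lemma 3.4, with $Z_i=S_i$ and $P_i=B_i(g)$, shows that the pullback of $\mathcal W_K$ to $X$ is refuting. This contradicts Lemma 3.3 and proves Theorem 1.1(b).

### 3.3 Reduction to Low Degree

Let the statistics be piecewise analytic. Put $n=\lceil r/2\rceil$ and $h=r-n$, and assume for a contradiction that $M+1<\binom rn$. We write vectors of $\mathbb R^r$ as pairs in $\mathbb R^h\times\mathbb R^n$.

Choose a closed ball near which all the $\psi_i$ are analytic, with center $(\xi_0,L_0\xi_0)$ for some $\xi_0\ne0$ and some $n\times h$ matrix $L_0$. On this ball the statistics are definable. Choose open balls $\Omega\ni\xi_0$ and $\mathcal L\ni L_0$, and $\sigma>0$, so small that $(\xi,L\xi+c)$ lies in the ball whenever $\xi\in\Omega$, $L\in\mathcal L$ and $|c|<\sigma$. For $i\le n$ put

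$$Z_i(L)=\{(\xi,L\xi+c):\ \xi\in\Omega,\ c\in S_i,\ |c|<\sigma\}.$$

Let $\Psi_{i,j}(L)$ consist of those $\varphi\in\Psi_i$ such that, for every $\xi\in\Omega$, the function $c\mapsto\varphi(\xi,L\xi+c)$ on $S_i$ vanishes to order at least $j$ at $c=0$.

**Lemma 3.5** *There is an $L\in\mathcal L$ such that, for all $i\le n$, every element of $\Psi_{i,n}(L)$ vanishes on $Z_i(L)$.*

**Proof:** The space $\Psi_{i,j}(L)$ is cut out by linear equations that depend analytically on $L$. Their rank is maximal on a dense open subset of $\mathcal L$. By Baire's theorem, some $L$ lies in all of these sets. Near this $L$, each of the spaces has a basis that depends analytically on the matrix.

By analyticity in $c$, it suffices to show that $\Psi_{i,j}(L)=\Psi_{i,j+1}(L)$ for all $j\ge n$. If this fails, there are $\varphi\in\Psi_{i,j}(L)$ and $c\in S_i$ with

$$\varphi(\xi,L\xi+\tau c)=\tau^j\theta(\xi)+O(\tau^{j+1}),\qquad\theta\not\equiv0.$$

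Extend $\varphi$ to an analytic family $\varphi_\ell\in\Psi_{i,j}(L+c\ell^T)$, for $\ell\in\mathbb R^h$ near $0$. Then

$$\varphi_\ell(\xi,L\xi+\tau c)=(\tau-\langle\ell,\xi\rangle)^j\,\tilde\theta(\ell,\xi,\tau),$$

where $\tilde\theta$ is analytic and $\tilde\theta(0,\xi,0)=\theta(\xi)$.

For a multi-index $\beta\in\mathbb N^h$ with $|\beta|\le j$, the derivative $\partial^\beta_\ell\varphi_\ell|_{\ell=0}$ lies in $\Psi_i$. By the product rule, its value at $(\xi,L\xi+\tau c)$ is

$$\frac{j!}{(j-|\beta|)!}\,(-\xi)^\beta\,\theta(\xi)\,\tau^{j-|\beta|}+O(\tau^{j-|\beta|+1}).$$

These leading terms are linearly independent. Hence $M+1\ge\dim\Psi_i\ge\binom{h+j}j\ge\binom rn$, contrary to our assumption. $\square$

Fix such an $L$, and choose $\delta^{2n}<\varepsilon$. For each $i\le n$, take a basis $(\varphi_{il})_l$ of the restriction of $\Psi_i$ to $Z_i(L)$ that is adapted to the order of vanishing. The orders $j_{il}$ are less than $n$. Define

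$$F^{t,\kappa}_i(\xi,c)=\sum_l\kappa_{il}\,t^{j_{il}}\,\varphi_{il}(\xi,L\xi+c/t)\qquad(|c|<\sigma t).$$

As $t\to\infty$, the rescaled basis functions converge to their leading Taylor terms in $c$, which are linearly independent for each $i$. Let $\Theta$ be the span of the coefficients of these terms. If $\kappa(t)$ tends to a nonzero limit, then $F^{t,\kappa(t)}$ tends pointwise to a nonzero element of $\mathcal P$.

**Lemma 3.6** *With these choices, there is a refuting system on $\Omega^n\times X$.*

**Proof:** Let $X_t$ be the subset of $\Omega^n\times X$ on which all $|c_i|<\sigma t$. Consider the vectors

$$v_i=(\xi_i,\ L\xi_i+c_i/t)\quad(i\le n),\qquad v_{n+1}=t^n(e_1,Le_1),\qquad v_{n+j}=(e_j,Le_j)\quad(2\le j\le h),$$

where $e_1,\dots,e_h$ is the standard basis of $\mathbb R^h$. Their value is $\det(c_1,\dots,c_n)^2$, whatever the $\xi_i$ are.

Extend the functions of $\mathcal W_K$ by zero outside $K$. For $a\in(\mathbb R^M)^h$, let $\mathcal W_{t,a}$ be the pullback of $\mathcal W_K$ to $X_t$ by the map $(\psi_1(v_1),\dots,\psi_n(v_n),a)$, extended by zero outside $X_t$. This family is definable in $(t,a)$. So is the following condition.

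$(*)$ For every $g\in G$ such that all the sets $B_i(g)$ lie in $\{|c|<\sigma t\}$, there is a unit vector $\kappa$ such that $\mathcal W_{t,a}$ certifies $\hat F^{t,\kappa}$ on $X_t$, and $F_i^{t,\kappa}\le0$ on $\Omega\times B_i(g)$ for all $i$.

Let $t$ be so large that $X_t$ is nonempty. Then $(*)$ holds for $a=(\psi_{n+j}(v_{n+j}))_{j\le h}$. To see this, apply Lemma 3.4 with

$$Z_i=Z_i(L),\qquad P_i=\{(\xi,L\xi+c/t):\ \xi\in\Omega,\ c\in B_i(g)\}\qquad(i\le n)$$

and $Z_{n+j}=P_{n+j}=\{v_{n+j}\}$, and normalize the coefficients of the resulting functions.

We may therefore choose $a(t)$ definably so that $(*)$ holds for all large $t$. Let $\mathcal W=\lim\mathcal W_{t,a(t)}$. Given $g$, the sets $B_i(g)$ are bounded, so for large $t$ we can choose $\kappa(t)$ definably as in $(*)$. The limit $F$ of $F^{t,\kappa(t)}$ is a nonzero element of $\mathcal P$ that satisfies the sign conditions. By Lemma 2.3, $\mathcal W$ certifies $\hat F$. $\square$

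Lemmas 3.3 and 3.6 contradict each other, which proves Theorem 1.1(a).

## 4 Conclusion

We showed that the inner minimization in the relaxation of Nikolov and Singh cannot be replaced by any number of semidefinite, exponential and power cone constraints, except when there is one part or the rank is two. With $r$ parts of bound one, a conic relaxation needs between $2^{r-o(r)}$ and $4^r$ statistics per part. We do not know the right base of the exponent.

Our proofs pass to limits and give no bound on the bit length of the bad instances. Is there a conic relaxation with gap $e^{O(r)}$ whose size is polynomial in $r$ and in the bit length of the vectors? It would also be interesting to know whether a richer class of cones, such as hyperbolicity cones, can describe the set $\{\Phi\ge1\}$.

## A Semidefinite Relaxations with Bounded Gap

The first two constructions assemble known representations. Together with (1), they complete the proof of Theorem 1.2. The third proves Theorem 1.1(c).

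**One part.** Let $\Gamma_j$ be the cone of symmetric matrices of order $d+1$ on which $\mathrm{sym}_1,\dots,\mathrm{sym}_j$ are nonnegative. It is a semidefinite set [SP15], and so is $\{t\ge0:\prod_j t_j\ge1\}$ [BN01]. We have

$$\mathrm{sym}_i(A\oplus(-t))=\mathrm{sym}_i(A)-t\,\mathrm{sym}_{i-1}(A).$$

Hence a PSD matrix $A$ has $\mathrm{sym}_r(A)\ge1$ if and only if there are $t_1,\dots,t_r\ge0$ with $\prod_j t_j\ge1$ and $A\oplus(-t_j)\in\Gamma_j$ for all $j$. For sufficiency, chain the inequalities $\mathrm{sym}_j(A)\ge t_j\,\mathrm{sym}_{j-1}(A)$. For necessity, take $t_j=\mathrm{sym}_j(A)/\mathrm{sym}_{j-1}(A)$, which is nonincreasing in $j$ by Newton's inequalities.

**Two parts and rank two.** Let $A_1,A_2$ be PSD, and put $S(y)=y^2A_1+A_2$. Since $2\,\mathrm{sym}_2(S)=(\mathrm{tr}\,S)^2-\|S\|^2$, we have $\Phi\ge1$ if and only if

$$\mathrm{tr}\,S(y)\ge\sqrt{\|S(y)\|^2+2y^2}\qquad\text{for all }y\in\mathbb R.$$

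Written as a linear matrix inequality, this says that a matrix polynomial in $y$, with coefficients affine in $(A_1,A_2)$, is PSD on the real line. Such a polynomial is PSD exactly when it is a matrix sum of squares [CLR80]. That is a semidefinite condition on its coefficients.

**Higher moments.** Let $q=\lceil r/2\rceil$, and let $\psi$ list the $\binom{r+2q-1}{2q}\le4^r$ monomials of degree $2q$. Consider linear functionals $\tilde E$ on the polynomials of degree at most $2q$ in the entries of $V=(v_1,\dots,v_r)$. Require that $\tilde E$ be nonnegative on squares, that $\tilde E1=1$, and that $\tilde E\det V\ge1$. The set $K$ of the resulting tuples $(\tilde E\psi(v_i))_i$ is semidefinite. It contains the tuple of every basis of value at least $1$: evaluate at that basis, after changing the sign of one vector if necessary.

Suppose that a fractional solution is accepted through $\tilde E$. Let $D$ be positive diagonal, let $T$ be any matrix with $\det T\det D=1$, and let $\tau>0$ bound $|D_{ii}Tv_e|$ for all $i$ and all $e\in P_i$. Then every entry $\zeta$ of $TVD$ satisfies $\tilde E\zeta^{2q}\le\tau^{2q}$. Treat the constant $\tau$ as one more entry.

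Among the monomials $\mu$ of degree $q$ in the entries, $\tilde E\mu^2$ is maximized at a pure power. Indeed, any other exponent vector is the midpoint of two distinct exponent vectors, and by the Cauchy–Schwarz inequality both are maximizers if it is. Another use of Cauchy–Schwarz gives $|\tilde E\mu|\le\tau^r$ for every monomial of degree $r$. Hence

$$1\le\tilde E\det(TVD)\le r!\,\tau^r.$$

It remains to choose $T$ and $D$. By the AM–GM inequality, $r\,\Phi(A)^{1/r}$ is the infimum of $\sum_iy_i\,\mathrm{tr}(SA_i)$ over $S\succ0$ and $y>0$ with $\det S=\prod_i y_i=1$. For $A=A(x)$ this sum is linear in $x$. Any convex combination of two such sums is bounded below by a third, obtained from weighted geometric means of the two $S$ and of the two $y$. So Ky Fan's minimax theorem [Fan53] applies, and with (1) it gives

$$\inf_{S,y}\ \sum_iy_i\max_{e\in P_i}v_e^TSv_e=r\max_x\Phi(A(x))^{1/r}\le er\,\mathrm{OPT}^{1/r}.$$

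Take $T=S^{1/2}$ and $D_{ii}=\sqrt{y_i}$. Then any $\tau$ with $\tau^2>er\,\mathrm{OPT}^{1/r}$ can be used, and we conclude that $\mathrm{OPT}\ge(r!)^{-2}(er)^{-r}$. $\square$

## B Omitted Proofs

**Proof of Lemma 2.2:** For each $a\in K$, choose a feasible $z(a)$ definably, and write $\Lambda(a,z(a))=(\zeta_0(a),\dots,\zeta_m(a))$. Let $W_0$ be spanned by $1$ and the entries of $\zeta_0^{1/2}$. For $j\ge1$, let $W_j$ be spanned by the three coordinates of $\zeta_j$.

We may assume that $K\cap H$ is nonempty. The values of $\Lambda$ at the feasible pairs $(a,z)$ with $a\in H$ form a convex subset of the product cone. Let $\mathcal F$ be the smallest face containing this subset. Then the subset meets the relative interior of $\mathcal F$. So Slater's condition holds for $\mathcal F$ on the affine space

$$\{(a,z):\ a\in H,\ \Lambda(a,z)\in\mathrm{span}\,\mathcal F\}.$$

By conic duality [BN01], on this space we have $\lambda=\kappa+q\circ\Lambda$, where $\kappa\ge0$ and $q$ is a linear functional that is nonnegative on $\mathcal F$.

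The face $\mathcal F$ is a product of faces, so $q=\sum_jq_j$, with each $q_j$ nonnegative on its factor. The first factor consists of the PSD matrices with range in a fixed subspace. On it, $q_0=\langle Q,\cdot\rangle$ for some $Q\succeq0$. Therefore, for $a\in K\cap H$,

$$\lambda(a)=\kappa+\|Q^{1/2}\zeta_0(a)^{1/2}\|^2+\sum_{j\ge1}q_j(\zeta_j(a)).$$

This is the required certificate. $\square$

**End of the proof of Lemma 2.5:** Restrict all functions to the orbit. Let $w\ge0$ lie in an invariant space $W$ of dimension at most three. For $j<n$, let $\partial_j$ be the derivative along the subgroup $I+tE_{nj}$. These operators commute and are nilpotent on $W$. Let $W'$ be their common kernel, and let $W''$ consist of the functions that they all map into $W'$. Both spaces are $G$-invariant, because the last-row operations form a normal subgroup.

If $w\in W''$, then $w$ is affine and nonnegative along each of these subgroups. So it is unchanged by them, and we are done.

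Otherwise $0\subset W'\subset W''\subset W$ is a strictly increasing chain, with three one-dimensional quotients. The diagonal subgroup of $G$ acts on each quotient by a character. It also rescales $\partial_j$ by a character $\chi_j$, and no $\chi_i$ with $i\neq j$ equals $\chi_j$ or $\chi_j^2$. If $\partial_j$ induces a nonzero map between two quotients, then $\chi_j$ is the ratio of their characters.

Choose $j,j'$ with $\partial_j\partial_{j'}w\ne0$. Both operators map the top quotient onto the middle one, so $j=j'$. Then $\partial_j$ also maps the middle quotient onto the bottom one. The three ratios of characters are thus $\chi_j$, $\chi_j$ and $\chi_j^2$. Hence $\partial_i=0$ on $W$ for all $i\ne j$.

The function $\omega=\partial_j^2w$ spans the invariant line $W'$. So $\omega(gx_0)$ is a nonzero constant times a product of real powers of the diagonal entries of $g$. Along the $j$-th subgroup, $w$ is a nonnegative quadratic with leading coefficient $\omega/2$, and so $\omega>0$. Completing the square, we write

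$$w=\Big(\frac{\partial_jw}{\sqrt{2\omega}}\Big)^2+\rho,$$

where $\rho$ is the minimum of that quadratic. The function $\rho$ is nonnegative and is killed by every $\partial_i$. Both $\rho$ and $\partial_jw/\sqrt{2\omega}$ are generalized polynomials. $\square$
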